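\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Bounds on the Small Singular Values of Role Matrices for the Role Extraction Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Neighborhood Pattern Similarity approach reads the number $q$ of roles of a graph from the singular values of a similarity matrix, which presupposes that the $\{0,1\}$ role matrix $B$ is far from singular. We determine how badly this can fail when $[B~B^T]$ has full rank and $q$ is large. For every $j\le q$, the least possible value of the $j$-th smallest singular value is $q^{-(q-j)/(2j)}\exp(O(\frac qj\sqrt{\log q}))$, and connected simple graphs reach this estimate. For $j=o(q/\log^2q)$, the $j$ smallest singular values of such a graph can be prescribed in $(0,1]$, up to factors polynomial in $q$, as long as their product exceeds $((2+o(1))/\sqrt q)^q$. The constant $2$ is optimal. Consequently, for roles of equal size $q^c$ with $c>1$, a fixed rate of random edge flips and a moderate scaling parameter, the worst-case fraction of roles lost in the noise of the spectrum tends to $1/c$.
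\end{abstract}

\section{Introduction}
A large network can often be summarized by sorting its nodes into a few roles and recording, in a small $\{0,1\}$-matrix $B$, which roles point to which. Browet and Van Dooren proposed to find the roles from a low-rank approximation of the neighborhood pattern similarity matrix \cite{BVD}. Marchand, Gallivan, Huang and Van Dooren explained why this works for ideal graphs, and asked whether the number $q$ of roles and the associated dominant subspace survive a perturbation \cite[Section 4]{MGHV}. Their analysis assumes that $B$ is nonsingular. They point out that they have no precise lower bound on its smallest singular value, and they expect it to be of order one because the entries are binary. Barbarino, Noferini and Van Dooren later proved asymptotic recovery for stochastic block models with $q$ fixed \cite{BNV}. Their estimates depend on the smallest nonzero singular value of the analogue of $[B~B^T]$, which remains a parameter.

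Previous research on badly conditioned binary matrices started with Graham and Sloane \cite{GS}. Building on work of H\aa stad \cite{Has}, Alon and Vu showed that the smallest singular value of a nonsingular $\{0,1\}$-matrix of order $q$ can be $q^{-(1/2+o(1))q}$ \cite{AV}. Related constructions give binary matrices with a prescribed determinant; see \cite{Shah} and \cite[Lemma 6.8]{Hank}. We do not claim the case of one small singular value of a nonsymmetric matrix as new.

That case leaves two questions about role extraction unanswered. The first comes from the fact that the similarity matrix is built from $[B~B^T]$, which is nearly rank deficient only if $B$ and $B^T$ have a \emph{common} approximate null vector. One may hope that this improves the conditioning. The bipartite double of an Alon--Vu matrix only shows that $q^{-(1/4+o(1))q}$ can occur, and we know of no better published example, either for $[B~B^T]$ or for symmetric $B$. The second question is \emph{how many} singular values can be small at once, since each of them can cost a role. Direct sums of known examples say little here: when the number of summands is proportional to $q$, they give only a constant.

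In this paper, we answer both questions for large $q$ and $\rank[B~B^T]=q$. We find the least possible size of the $j$-th smallest singular value for every $j$ (Theorems~\ref{th:lower} and~\ref{th:all}). For $j=o(q/\log^2q)$, we prove that a Hadamard-type bound on the product of the $j$ smallest singular values is essentially the only constraint on them (Theorem~\ref{th:profile}). All the examples are connected simple graphs. In particular, the eigenvalue closest to zero of a nonsingular graph on $q$ vertices can have modulus
\[
(2/\sqrt q)^{q}\,e^{O(q^{0.53})}
\]
and cannot have a smaller one, so symmetry does not help. Lastly, we return to the perturbation questions of \cite{MGHV}, for a scaling parameter in the range used in \cite{BNV}. With roles of equal size $\nu\ge q$ and a fixed rate of random flips, the worst-case number of roles that sink to the noise level is about $q\log q/\log\nu$. We also determine, up to a factor $e^{O(q^{0.53})}$, how large the roles must be before one edge can no longer spoil the dominant subspace.

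\section{Role Matrices and Similarity Matrices}

\subsection{Ideal Graphs}
An ideal graph with $n$ nodes and $q$ roles has adjacency matrix $A=ZBZ^T$, where $B\in\{0,1\}^{q\times q}$ and the columns of $Z\in\{0,1\}^{n\times q}$ are the indicator vectors of the roles. If $\rank[B~B^T]=q$, no two rows of this matrix are dependent, so $B$ is minimal in the sense of \cite{MGHV}.

\begin{definition}
A matrix is \textbf{simple} if it is symmetric, has entries in $\{0,1\}$ and has zero diagonal. It is \textbf{connected} if the corresponding graph is.
\end{definition}

We write $\sigma_i$ for the $i$-th largest singular value and $\tau_i$ for the $i$-th smallest, so $\tau_i=\sigma_{q-i+1}$ for a $q\times q$ or $q\times2q$ matrix. For simple $B$ we have $\tau_i([B~B^T])=\sqrt2\,\tau_i(B)$. The norm $\|\cdot\|$ is the spectral norm, $J$ is a matrix of ones, and logarithms are natural.

Since $Z(Z^TZ)^{-1/2}$ has orthonormal columns and $Z^TZ$ is the diagonal matrix of role sizes, an ideal graph whose roles have at least $\nu$ nodes satisfies
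\begin{equation}\label{scale}
\sigma_i([A~A^T])\ge\nu\,\sigma_i([B~B^T]),\qquad 1\le i\le q,
\end{equation}
with equality when all roles have size $\nu$.

\subsection{The Similarity Recurrence}
For an observed adjacency matrix $\hat A$, put $\Gamma[Y]:=\hat AY\hat A^T+\hat A^TY\hat A$. The similarity matrices are
\[
S_1:=\Gamma[I]=[\hat A~\hat A^T][\hat A~\hat A^T]^T,\qquad S_{k+1}:=\Gamma[I+\beta^2S_k],
\]
together with their limit $S_\infty$. As in \cite{BNV}, we mostly take the scaling parameter in the range
\begin{equation}\label{beta}
\beta^2\|S_1\|\le1/2 .
\end{equation}
The map $\Gamma$ preserves the Loewner order, and $0\preceq S_k\preceq2S_1$ implies $I\preceq I+\beta^2S_k\preceq2I$. By induction, \eqref{beta} therefore gives
\begin{equation}\label{sandwich}
S_1\preceq S_k\preceq2S_1,\qquad 1\le k\le\infty .
\end{equation}

\section{Analysis of the Small Singular Values of a Role Matrix}
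We begin with the lower bounds, which are elementary. We then give two constructions that match them: an arithmetic one for few small singular values, and one based on Kronecker products for many.

\subsection{Lower Bounds}
The next theorem is the usual comparison with Hadamard's bound (cf.\ \cite{GS,AV}), written for all indices. It applies to $X=B$ and to $X=[B~B^T]$.

\begin{theorem}\label{th:lower}
Let $q\ge11$, and let $X$ be a $\{0,1\}$-matrix with $q$ rows and rank $q$. Then, for $1\le j\le q$,
\[
\tau_j(X)\ge e^{-1/2}q^{-(q-j)/(2j)}\qquad\text{and}\qquad
\prod_{i=1}^j\tau_i(X)\ge q^{-1}(2/\sqrt q)^q .
\]
\end{theorem}
\begin{proof}
Let $R$ be a nonsingular $q\times q$ submatrix of $X$. Since $XX^T\succeq RR^T$ and $|\det R|\ge1$,
\[
\tau_j(X)^j\ge\prod_{i\le j}\tau_i(X)\ge\Big(\prod_{i\le q-j}\sigma_i(R)\Big)^{-1}.
\]
If $g\le q$ nonnegative numbers have a sum of squares at most $q^2$, their product is at most $(q^2/g)^{g/2}\le q^{g/2}e^{(q-g)/2}$. The first bound follows with $g=q-j$.

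The second bound is clear for $j=q$. Otherwise write $R=(J+E)/2$ with $E$ a sign matrix. Then $\sigma_1(R)\le q$ and $\sigma_{i+1}(R)\le\sigma_i(E)/2$. With $g=q-j-1$ we obtain
\[
\prod_{i\le q-j}\sigma_i(R)\le q\,(\sqrt q/2)^ge^{(q-g)/2}\le q\,(\sqrt q/2)^q,
\]
because $\sqrt q/2\ge e^{1/2}$.
\end{proof}

\subsection{Integer Matrices and Their Borders}
We call a matrix \emph{moderate} if its dimensions and its norm are at most $q^{O(1)}$. In the lemmas below, the constants in the conclusions depend only on the exponents in the hypotheses. Each lemma is applied a bounded number of times in succession.

For a nonsingular matrix $M$, let $\hat\tau_i(M):=\min\{\tau_i(M),1\}$, with the value $1$ when $i$ exceeds the order of $M$. We write $M\sim M'$ if $\hat\tau_i(M)$ and $\hat\tau_i(M')$ agree within a factor $q^{O(1)}$ for all $i$. Two facts are immediate:
\begin{equation}\label{rules}
L^TML\sim M\ \text{ if $L$ and $L^{-1}$ are moderate},\qquad
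M\oplus\Theta\sim M\ \text{ if $\Theta^{-1}$ is moderate}.
\end{equation}
Suppose that a moderate symmetric matrix $K$ has a trailing block $\Theta$ with moderate inverse, and that the Schur complement $M$ of this block is nonsingular. Block elimination and \eqref{rules} then give $K\sim M$.

Our first two lemmas allow us to work with integer matrices of flexible order.

\begin{lemma}\label{le:pad}
If $B$ is a nonsingular simple matrix of order at most $q-4$, there is a connected nonsingular simple matrix $B'$ of order $q$ with $B'\sim B$ and $\tau_i(B')\le\tau_i(B)$ for every $i$ up to the order of $B$.
\end{lemma}
\begin{proof}
Let $B_1=B\oplus(J-I)$ have order $q-2$. The second summand has order at least $2$, so its singular values are at least $1$. Set
\[
B'=\begin{bmatrix}B_1&\mathbf 1&0\\ \mathbf 1^T&0&1\\0&1&0\end{bmatrix}.
\]
The Schur complement of the trailing $2\times2$ block is $B_1$. Hence $B'\sim B$, and $B^{-1}$ is a submatrix of $(B')^{-1}$, which gives the inequalities.
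\end{proof}

\begin{lemma}\label{le:binary}
Let $M$ be a moderate nonsingular symmetric integer matrix of order $m$ that becomes simple when its last $r$ rows and columns are deleted. Then there is a nonsingular simple matrix $B\sim M$ of order $m+O(r\log q)$.
\end{lemma}
\begin{proof}
Multiplying the last $r$ rows and columns by $2$, we may assume by \eqref{rules} that the diagonal of $M$ is even. Let $B_0$ be $M$ with these rows and columns replaced by zeros. Then
\[
M=B_0-\sum_{i>m-r}(x_i\mathbf e_i^T+\mathbf e_ix_i^T)
\]
for moderate integer vectors $x_i$. Expand them in base $-2$, as $x_i=\sum_{t<K}(-2)^tx_{i,t}$ with $x_{i,t}\in\{0,1\}^m$ and $K=O(\log q)$.

Let $T_0$ be the block bidiagonal matrix of order $2K$ with $I_2$ on the diagonal and $J_2$ below it, and let $z=(1,1,0,\dots,0)^T$. Then $\|T_0^{-1}\|\le2^K$ and $T_0^{-1}z=(1,1,-2,-2,4,4,\dots)^T$. The binary matrices $U_i=[x_{i,0}~0~x_{i,1}~0~\cdots]$ and $V_i=\mathbf e_iz^T$ thus satisfy $U_iT_0^{-1}V_i^T=x_i\mathbf e_i^T$. Concatenate the $U_i$ into $U$ and the $V_i$ into $V$, and put $T=I_r\otimes T_0$. The matrix
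\[
B=\begin{bmatrix}B_0&U&V\\U^T&0&T^T\\V^T&T&0\end{bmatrix}
\]
is simple and has order $m+4rK$. Its trailing block of order $4rK$ has a moderate inverse, and the Schur complement is $B_0-UT^{-1}V^T-VT^{-T}U^T=M$.
\end{proof}

To see which Schur complements can be obtained by bordering, we use the discriminant form of a lattice, a classical tool \cite{Wall,Nik}. For a nonsingular symmetric integer matrix $M$ of order $m$, set
\[
G(M):=M^{-1}\mathbb Z^m/\mathbb Z^m,\qquad \langle u,v\rangle:=u^TMv\in\mathbb Q/\mathbb Z .
\]
The group $G(M)\cong\mathbb Z^m/M\mathbb Z^m$ has order $|\det M|$, and $\dim G(M)/pG(M)$ is the corank of $M$ modulo the prime $p$. The form is well defined, symmetric and nondegenerate. The following decomposition is standard \cite{Wall}.

\begin{lemma}\label{le:orth}
If $\det M$ is odd and $M$ has corank at most $s$ modulo every prime, then $G(M)$ is a direct sum of $s$ mutually orthogonal cyclic groups, possibly trivial. A generator $g$ of a summand of order $d$ satisfies $\langle g,g\rangle=a/d$ with $\gcd(a,d)=1$.
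\end{lemma}
\begin{proof}
Distinct Sylow subgroups are orthogonal. In one of exponent $p^k$, nondegeneracy gives $x,y$ such that $\langle x,y\rangle$ has order $p^k$. Since $p$ is odd and $2\langle x,y\rangle=\langle x+y,x+y\rangle-\langle x,x\rangle-\langle y,y\rangle$, some $\langle g,g\rangle$ has order $p^k$. The subgroup then splits as $\mathbb Zg\oplus g^\perp$. Repeating this gives at most $s$ summands for each $p$, and we add together the $i$-th generators of the different Sylow subgroups. The last claim is the nondegeneracy of the form on an orthogonal summand.
\end{proof}

\begin{lemma}\label{le:border}
Let $M$ be a moderate nonsingular symmetric integer matrix and $g_1,\dots,g_r\in G(M)$. Let $\Sigma$ be a moderate nonsingular symmetric rational matrix with $\Sigma_{il}\equiv-\langle g_i,g_l\rangle\pmod 1$ for all $i,l$. Then adding $r$ rows and columns to $M$ yields a moderate symmetric integer matrix $M'$ with
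\[
\det M'=\det M\det\Sigma\qquad\text{and}\qquad M'\sim M\oplus\Sigma .
\]
\end{lemma}
\begin{proof}
Let the columns of $U$ represent $g_1,\dots,g_r$ and have entries in $[0,1)$. Take
\[
M'=\begin{bmatrix}M&MU\\U^TM&U^TMU+\Sigma\end{bmatrix}
=\begin{bmatrix}I&U\\0&I\end{bmatrix}^T\begin{bmatrix}M&0\\0&\Sigma\end{bmatrix}\begin{bmatrix}I&U\\0&I\end{bmatrix}.
\]
Its entries are integers by assumption, and \eqref{rules} applies.
\end{proof}

The next lemma is the key step. With two more rows and columns, it trades a cyclic factor $d$ of the determinant for a factor $f$ of our choice, and when $f$ and $d$ are comparable it creates no small singular value. The auxiliary prime is used as in Dirichlet's proof of the three-squares theorem, and the second half of the proof is Gauss's reduction of binary forms.

\begin{lemma}\label{le:exchange}
Let $d\ge1$ be odd, $\gcd(a,d)=1$, and let $f>1$ be odd, squarefree and prime to $d$. Put $\rho=\sqrt{f/d}$. There are $y\in\mathbb Z^2$ and a symmetric $2\times2$ matrix $\Sigma$ such that $\Sigma+\frac ad\,yy^T$ is integral, $\det\Sigma=-f/d$, and both singular values of $\Sigma$ lie in $[\rho/3,3\rho]$.
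\end{lemma}
\begin{proof}
The Jacobi symbol modulo $f$ takes both values $\pm1$, so there is a unit $c$ modulo $f$ with $\big(\frac cf\big)=\big(\frac{-a}d\big)$. By Dirichlet's theorem there is a prime $p$ with
\[
p\equiv1\pmod4,\qquad p\equiv-a\pmod d,\qquad p\equiv c\pmod f .
\]
Quadratic reciprocity gives $\big(\frac{df}p\big)=\big(\frac pd\big)\big(\frac pf\big)=1$. Hence $dv^2-f=pw$ for some integers $v,w$. The matrix
\[
\Sigma_0=\begin{bmatrix}p/d&v\\v&w\end{bmatrix}
\]
has determinant $-f/d$, and $\Sigma_0+\frac ad\mathbf e_1\mathbf e_1^T$ is integral. For $V\in GL_2(\mathbb Z)$, the pair $\Sigma=V^T\Sigma_0V$, $y=V^T\mathbf e_1$ has the same two properties.

It remains to choose $V$. Since $f/d$ is not a rational square, $|x^T\Sigma_0x|$ is a positive multiple of $1/d$ for every nonzero $x\in\mathbb Z^2$. A minimizer is primitive, and we take it as the first column of $V$. We have $\Sigma_{12}^2-\Sigma_{11}\Sigma_{22}=\rho^2$, and adding multiples of the first column of $V$ to the second shifts $\Sigma_{12}$ by multiples of $\Sigma_{11}$. If we arrange $|\Sigma_{12}|\le|\Sigma_{11}|/2$, minimality gives
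\[
\Sigma_{11}^2\le|\Sigma_{11}\Sigma_{22}|=|\Sigma_{12}^2-\rho^2|\le\max\{\Sigma_{11}^2/4,\rho^2\},
\]
so $|\Sigma_{11}|\le\rho$. Now shift again, so that $\rho-|\Sigma_{11}|<\Sigma_{12}\le\rho$. Then
\[
|\Sigma_{22}|=(\rho-\Sigma_{12})(\rho+\Sigma_{12})/|\Sigma_{11}|\le2\rho .
\]
Thus $\|\Sigma\|\le3\rho$, and the other singular value is $\rho^2/\|\Sigma\|\ge\rho/3$.
\end{proof}

Finally, we need a starting matrix whose determinant is nearly as large as possible and whose group has few generators. Its construction is deferred to Appendix A.

\begin{lemma}\label{le:seed}
For every sufficiently large prime $m$, there is a symmetric $\{0,1\}$-matrix $M_0$ of order $m$, whose only nonzero diagonal entry is the last one, such that $\det M_0$ is odd,
\[
\|M_0^{-1}\|\le1,\qquad \log|\det M_0|\ge m\log(\sqrt m/2)-2\sqrt m,
\]
and the corank of $M_0$ modulo every prime is at most $s:=\lceil120\sqrt m\log m\rceil+1$.
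\end{lemma}

\subsection{Simple Graphs with Prescribed Small Singular Values}
We can now prove a converse to the product bound of Theorem~\ref{th:lower}.

\begin{theorem}\label{th:profile}
There is an absolute constant $C$ with the following property for all sufficiently large $q$. Let $j\ge1$ and $0<\delta_1\le\dots\le\delta_j\le1$ satisfy
\begin{equation}\label{budget}
\sum_{i=1}^j\log\frac1{\delta_i}\le q\log\frac{\sqrt q}2-C\big(q^{0.53}+j\log^2q\big).
\end{equation}
Then there is a connected nonsingular simple matrix $B$ of order $q$ with
\[
q^{-C}\delta_i\le\tau_i(B)\le q^C\delta_i\quad(1\le i\le j),\qquad \tau_{j+1}(B)\ge q^{-C}.
\]
\end{theorem}
\begin{proof}
No implied constant below depends on $C$. By \eqref{budget}, $j\le q/(C\log q)$.

By the prime number theorem for progressions modulo $4$, if $q$ is large, then for every $x\ge1$ the interval $[q^2x,2q^2x]$ contains more than $q^{3/2}$ primes congruent to $3$ modulo $4$. We will never need to avoid more than $O(q\log q)$ primes, so a suitable prime of this class can always be found in $[x,2q^2x]$.

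Let $m\in[q/3,q]$ be a prime to be fixed later. Take $M_0$ and $s$ from Lemma~\ref{le:seed} and put $D=|\det M_0|\le m^m$. For the moment assume that
\begin{equation}\label{enough}
D\ge(2q^2)^j/(\delta_1\cdots\delta_j).
\end{equation}
We border $M_0$ three times.

\emph{Step 1: making the group cyclic.} Lemma~\ref{le:orth} gives orthogonal generators $g_1,\dots,g_s$ of $G(M_0)$, with orders $d_i$ of product $D$ and $\langle g_i,g_i\rangle=a_i/d_i$. Choose distinct odd primes $f_i\in[d_i,2q^2d_i]$ that do not divide $D$. Let $\Sigma_i$ and $(y_{i1},y_{i2})$ be given by Lemma~\ref{le:exchange} for $(a_i,d_i,f_i)$. Apply Lemma~\ref{le:border} to the $2s$ elements $y_{i1}g_i,\,y_{i2}g_i$ and the matrix $\bigoplus_i\Sigma_i$, which is moderate and has a moderate inverse. We obtain $M_1\sim M_0$ with
\[
N:=|\det M_1|=f_1\cdots f_s\ge D .
\]
Since $N$ is odd and squarefree, $G(M_1)$ is cyclic and Lemma~\ref{le:orth} applies to it with one summand.

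\emph{Step 2: choosing the factors of the determinant.} Take distinct primes $p_i\equiv3\pmod4$ that do not divide $N$, with $p_i\in[1/\delta_i,2q^2/\delta_i]$. Their product $P$ is at most $N$ by \eqref{enough}. Take an odd prime $p_0\in[N/P,2q^2N/P]$ that does not divide $NP$. Then $f=p_0P$ is squarefree, prime to $N$, and lies in $[N,2q^2N]$. Lemmas~\ref{le:exchange} and~\ref{le:border}, applied to a generator of $G(M_1)$, give $M_2\sim M_1$ with
\[
|\det M_2|=p_0p_1\cdots p_j .
\]
In particular $M_2\sim M_0$, so $M_2^{-1}$ is moderate.

\emph{Step 3: creating the small singular values.} The Sylow subgroups of $G(M_2)$ of orders $p_1,\dots,p_j$ are mutually orthogonal. A generator $g$ of the $i$-th one has $\langle g,g\rangle=a/p_i$ with $p_i\nmid a$. As $p_i\equiv3\pmod4$, one of $\pm a$ is a square modulo $p_i$. Hence some multiple $g_i'$ of $g$ has $\langle g_i',g_i'\rangle=\varepsilon_i/p_i$ with $\varepsilon_i=\pm1$. Lemma~\ref{le:border} with $\Sigma=\diag(-\varepsilon_i/p_i)$ yields a moderate integer matrix
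\[
M_3\sim M_2\oplus\Sigma\sim\diag(\delta_1,\dots,\delta_j).
\]

The matrix $M_3$ is simple outside its last $2s+j+3$ rows and columns. Lemma~\ref{le:binary} turns it into a nonsingular simple matrix $B_1\sim M_3$ of order at most $m+C_1(\sqrt q\log q+j)\log q$, with $C_1$ absolute.

We now fix $m$. Put $x=q-4-C_1(\sqrt q\log q+j)\log q$, which is at least $q/2$ if $C\ge4C_1$ and $q$ is large. Baker, Harman and Pintz proved that $[x-x^{0.525},x]$ contains a prime for all large $x$ \cite{BHP}. Let $m$ be such a prime. Then $q-m=O(q^{0.525}+j\log q)$, and Lemma~\ref{le:seed} gives
\[
\log D\ge q\log(\sqrt q/2)-O(q^{0.53}+j\log^2q).
\]
So \eqref{budget} implies \eqref{enough} when $C$ is large enough. The order of $B_1$ is at most $q-4$, and Lemma~\ref{le:pad} gives a connected $B\sim\diag(\delta_1,\dots,\delta_j)$ of order $q$. Since $\|B\|\le q$, the stated inequalities follow.
\end{proof}

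\begin{corollary}\label{co:few}
If $1\le j=o(q/\log^2q)$, the minimum of $\tau_j(B)$ over connected nonsingular simple matrices of order $q$ is
\[
\big((2+o(1))/\sqrt q\,\big)^{q/j}.
\]
For $j=1$ it is $(2/\sqrt q)^qe^{O(q^{0.53})}$. The same estimates hold for the minimum of $\tau_j([B~B^T])$ over all role matrices with $\rank[B~B^T]=q$.
\end{corollary}
\begin{proof}
The lower bounds come from the product inequality of Theorem~\ref{th:lower}. For the upper bounds, take $\delta_1=\dots=\delta_j$ with equality in \eqref{budget}.
\end{proof}

\begin{remark}
The matrices in this proof satisfy $\tau_{j+1}(B)/\tau_j(B)\ge q^{-2C}/\delta_j$. A superpolynomial gap can therefore be placed after the $(q-j)$-th singular value of an unperturbed ideal graph with $q$ equal roles, for any $j=o(q/\log^2q)$. \hfill$\Box$
\end{remark}

\subsection{The Case of Many Small Singular Values}
Bordering costs $O(\log q)$ nodes per small singular value, which is too much when $j$ is proportional to $q$. For that range we use a different idea. As an example, let $Y$ be a binary matrix of order $h$ whose singular values are all at least about $\sqrt h$, and put $Y_1=Y\otimes I_h$ and $Y_2=I_h\otimes Y$. Then
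\[
R=\begin{bmatrix}I&Y_1&Y_1Y_2\\0&I&Y_2\\0&0&I\end{bmatrix}\quad\text{is binary and}\quad
R^{-1}=\begin{bmatrix}I&-Y_1&0\\0&I&-Y_2\\0&0&I\end{bmatrix}.
\]
The order of $R$ is $q=3h^2$, and two thirds of its singular values are $O(q^{-1/4})$. This is the exponent allowed by Theorem~\ref{th:lower}. The next lemma extends the cancellation in the corner of $R^{-1}$ to arbitrary proportions.

\begin{lemma}\label{le:chain}
Let $Y$ be a $\{0,1\}$-matrix of order $h$ with $\tau_1(Y)\ge y\ge2$. Let $a,u,\ell$ be positive integers and $b=h^a$. There is a unit upper triangular $\{0,1\}$-matrix $R$ of order $b(\lceil u\ell/a\rceil+u)$ with $\tau_{ub}(R)\le2y^{-\ell}$.
\end{lemma}
\begin{proof}
For $t\ge1$, let $Y_t$ be the Kronecker product of $a$ factors with $Y$ in position $t$ modulo $a$ and $I_h$ elsewhere. For $t\le t'$ put $W(t,t')=Y_{t+1}\cdots Y_{t'}$, the empty product being $I$. Then $W(t,t')=W(0,t)^{-1}W(0,t')$ and $\tau_1(W(t,t'))\ge y^{t'-t}$. If $t'-t\le a$, then $W(t,t')$ is a Kronecker product of copies of $Y$ and $I_h$, so it is binary.

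Place \emph{cuts} $c_0,\dots,c_u$ at the positions $0,\ell,\dots,u\ell$, and \emph{posts} at the positive multiples of $a$ below $u\ell$. A cut and a post at the same position count as two items. Order the $\lceil u\ell/a\rceil+u$ items by position, breaking ties arbitrarily, and let $t_x$ be the position of item $x$. Define $Q_{xz}=1$ if $x\le z$ and no post lies strictly between $x$ and $z$ in this order, and $Q_{xz}=0$ otherwise. When $Q_{xz}=1$ we have $t_z-t_x\le a$. Thus the block upper triangular matrix $R$ with blocks $Q_{xz}W(t_x,t_z)$ is binary and has a unit diagonal.

The block diagonal matrix with blocks $W(0,t_x)$ conjugates $R$ to $Q\otimes I_b$. So the blocks of $R^{-1}$ are $(Q^{-1})_{xz}W(t_x,t_z)$. For $x<z$, the entry $(Q^{-1})_{xz}$ is the sum of $(-1)^k$ over all chains $x=x_0<\dots<x_k=z$ with every $Q_{x_{i-1}x_i}=1$. Such a chain must contain all posts between $x$ and $z$, and may contain any subset of the cuts between them. The sum is therefore $\pm1$ if no cut lies strictly between $x$ and $z$, and $0$ otherwise.

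Consider the submatrix of $R^{-1}$ with block rows $c_0,\dots,c_{u-1}$ and block columns $c_1,\dots,c_u$. It has diagonal blocks $\pm W(i\ell,(i+1)\ell)$, identity blocks just below the diagonal, and zeros elsewhere. Its $ub$ singular values are at least $y^\ell-1\ge y^\ell/2$. Hence $\sigma_{ub}(R^{-1})\ge y^\ell/2$.
\end{proof}

Together, the two constructions match the first bound of Theorem~\ref{th:lower} at every index.

\begin{theorem}\label{th:all}
There is an absolute constant $C'$ such that, for all sufficiently large $q$ and every $1\le j\le q$, some connected nonsingular simple matrix $B$ of order $q$ satisfies
\[
\tau_j(B)\le q^{-(q-j)/(2j)}\exp\Big(C'\,\frac qj\sqrt{\log q}\Big).
\]
\end{theorem}
\begin{proof}
Put $\Lambda=\sqrt{\log q}$. For $j\le qe^{-\Lambda}$, Corollary~\ref{co:few} gives a stronger bound. Assume then that $j>qe^{-\Lambda}$.

Choose $h=2^g-1$ with $\log h=\Lambda+O(1)$. Let $Y$ be the matrix of inner products modulo $2$ of the nonzero vectors of $\mathbb F_2^g$. Then $YY^T=\frac{h+1}4(I+J)$, so we may take $y=\sqrt h/2$. Let $a$ be the largest integer with $b=h^a\le qe^{-2\Lambda}$. We have $a=O(\Lambda)$ and $\log b=\log q-O(\Lambda)$, hence $a\log y=\frac12\log q-O(\Lambda)$. Set
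\[
u=\Big\lceil\frac j{2b}\Big\rceil,\qquad w=\Big\lfloor\frac{q-4}{2b}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{a(w-u)}u\Big\rfloor .
\]
Since $b/j\le e^{-\Lambda}$, we have $w/u=(q/j)(1+O(e^{-\Lambda}))$, and therefore
\begin{equation}\label{ell}
\ell\log y=\frac{q-j}{2j}\log q+O\Big(\frac qj\Lambda\Big).
\end{equation}

If $\ell\ge1$, Lemma~\ref{le:chain} gives a matrix $R$ of order at most $bw$. The simple matrix $\left[\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right]$ is nonsingular, has order at most $q-4$, and has $2ub\ge j$ singular values not exceeding $2y^{-\ell}$. Lemma~\ref{le:pad} and \eqref{ell} finish this case.

If $\ell\le0$, then by \eqref{ell} the claimed bound is at least $2$ for $C'$ large. We take a path when $q$ is even and a cycle when $q$ is odd. Both are nonsingular and have norm at most $2$.
\end{proof}

\section{Perturbation Analysis}
We now transfer these results to the similarity matrices $S_k$ of a perturbed ideal graph $\hat A=A+\Delta$. We first count the roles that remain visible under random noise, and then examine the dominant subspace when one edge is changed.

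\subsection{The Number of Roles under a Random Perturbation}
We use the random model of \cite{MGHV} with equal probabilities: each entry of $A$ is flipped independently with probability $\eta$. By \eqref{sandwich}, the noise level will turn out to be of order $\sqrt n$ for every $k$.

\begin{theorem}\label{th:noise}
Fix $\eta\in(0,1/2)$ and $\epsilon\in(0,1)$, and let $q$ be sufficiently large. Let all roles have size $\nu\ge q$, and put $n=q\nu$ and $\kappa=q\log q/\log\nu$. There are constants $c_1,c_2>0$, depending only on $\eta$, such that each statement below holds with probability at least $1-e^{-n}$, simultaneously for all $k\le\infty$ and all $\beta$ satisfying \eqref{beta}.
\begin{enumerate}
\item[(a)] For any given $B$, we have $c_1\sqrt n\le\sigma_{q+1}(S_k^{1/2})\le c_2\sqrt n$.
\item[(b)] For any given $B$ with $\rank[B~B^T]=q$, at least $q-(1+\epsilon)\kappa-1$ singular values of $S_k^{1/2}$ exceed $\nu^{\epsilon/5}\sqrt n$.
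\item[(c)] For a suitable connected nonsingular simple $B$, at most $q-(1-\epsilon)\kappa+2$ singular values of $S_k^{1/2}$ exceed $c_2\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\hat A=\bar A+E$ with $\bar A=(1-2\eta)A+\eta J$. The entries of $E$ are independent, centered and bounded by $1$. For such matrices there is an absolute constant $c_0$ such that $\|E\|\le c_0\sqrt n$ with probability at least $1-e^{-n}$ when $n$ is large \cite[Corollary 2.3.5]{Tao}. We work on this event.

The matrix $\bar X=[\bar A~\bar A^T]$ has rank at most $q$ and differs from $(1-2\eta)[A~A^T]$ by a matrix of rank one. By \eqref{sandwich} and Weyl's inequality,
\begin{equation}\label{weyl}
\sigma_i(\bar X)-\sqrt2\,c_0\sqrt n\le\sigma_i(S_k^{1/2})\le\sqrt2\,\sigma_i(\bar X)+2c_0\sqrt n .
\end{equation}
Put $c_2=2+2c_0$.

(a) The upper bound follows from \eqref{weyl}. For the lower bound, $\sigma_{q+1}(S_k^{1/2})\ge\sigma_{q+1}(\hat A)\ge\sigma_{2q+1}(E)$, because $\rank\bar A\le q$. Every entry of $E$ has modulus at least $\eta$, so
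\[
\eta^2n^2\le\|E\|_F^2\le2qc_0^2n+n\,\sigma_{2q+1}(E)^2 .
\]
As $q\le\sqrt n$, we may take $c_1=\eta/2$.

(b) Let $j=\lceil(1+\epsilon)\kappa\rceil$. We may assume that $j<q$. Since $q^{q/j}\le\nu^{1/(1+\epsilon)}$, Theorem~\ref{th:lower} and \eqref{scale} give
\[
\sigma_{q-j+1}([A~A^T])\ge e^{-1/2}\nu\sqrt q\,q^{-q/(2j)}\ge e^{-1/2}\nu^{\epsilon/4}\sqrt n .
\]
Hence $\sigma_{q-j}(\bar X)\ge(1-2\eta)e^{-1/2}\nu^{\epsilon/4}\sqrt n$, and \eqref{weyl} proves the claim for large $q$.

(c) Let $j=\lfloor(1-\epsilon)\kappa\rfloor\le q$. If $j=0$, the claim follows from (a). Otherwise take $B$ from Theorem~\ref{th:all}. When $2C'/\sqrt{\log q}\le\epsilon$,
\[
\nu\,\tau_j(B)\le\nu\sqrt q\,q^{-(1-\epsilon)q/(2j)}\le\nu\sqrt q\,\nu^{-1/2}=\sqrt n .
\]
Hence $\sigma_{q-j+2}(\bar X)\le\sqrt{2n}$, and \eqref{weyl} gives $\sigma_{q-j+2}(S_k^{1/2})\le c_2\sqrt n$.
\end{proof}

For $\nu=q^c$ with $c>1$, we have $\kappa=q/c$. The spectrum thus always separates a fraction $1-1/c-o(1)$ of the roles from the noise, and for some role matrices it separates no more.

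\begin{remark}
In that regime the missing roles are still present in the data. The quantity $(S_1)_{xx}+(S_1)_{zz}-2(S_1)_{xz}$ is the Hamming distance between rows $x$ and $z$ of $[\hat A~\hat A^T]$. For $x\ne z$ its mean is $4\eta(1-\eta)n+(1-2\eta)^2d$, where $d=0$ for nodes of the same role and $d\ge\nu$ otherwise. By Hoeffding's inequality, all these distances lie within $O(\sqrt{n\log n})=o(\nu)$ of their means with high probability. A threshold on them recovers every role, so the loss in (c) is due to counting singular values. \hfill$\Box$
\end{remark}

\subsection{The Dominant Subspace under a Single-Edge Perturbation}
Let $\mathcal D$ be a dominant $q$-dimensional eigenspace of $S_k$, and let $\theta$ be the largest principal angle between $\mathcal D$ and $\Image Z$. Changing one directed or undirected edge gives $\|\Delta\|=1$. Put $\nu_q:=(\sqrt q/2)^q$.

\begin{theorem}\label{th:edge}
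Let $q$ be sufficiently large.
\begin{enumerate}
\item[(a)] Suppose that $\rank[B~B^T]=q$, that every role has at least $Kq\nu_q$ nodes with $K\ge2$, that $\|\Delta\|\le1$, and that \eqref{beta} holds. Then $\sin\theta\le2/(K-\sqrt2)$ for all $k\le\infty$.
\item[(b)] There is a connected nonsingular simple $B$ such that, when all roles have size $\nu\ge2$, adding one undirected edge gives
\[
\cos\theta\le\sqrt{2/\nu}+e^{O(q^{0.53})}\,\nu/\nu_q
\]
for all $k\le\infty$ and every $\beta$ for which the recurrence converges.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\mathcal D$.

(a) Theorem~\ref{th:lower} and \eqref{scale} give $\sigma_q([A~A^T])\ge K$, so $\sigma_q(S_k)\ge(K-\sqrt2)^2$. A unit vector $x\perp\Image Z$ satisfies $Ax=A^Tx=0$. Therefore
\[
(K-\sqrt2)^2\|\Pi x\|^2\le x^TS_kx\le2x^TS_1x\le4 .
\]
The maximum of $\|\Pi x\|$ over such $x$ is $\sin\theta$.

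(b) Take $B$ from Corollary~\ref{co:few} with $j=1$, and join two nodes $x,z$ of the same role. The matrix $\hat A$ is symmetric, so $S_k=2\hat A^2\sum_{l<k}(2\beta^2\hat A^2)^l$ is a strictly increasing function of $\hat A^2$. Thus $\mathcal D$ is a dominant eigenspace of $\hat A^2$.

The vector $\mathbf e_x-\mathbf e_z$ is orthogonal to $\Image Z$ and is an eigenvector of $\hat A$ with eigenvalue $-1$. If $\sigma_q(\hat A)<1$, it belongs to $\mathcal D$ and $\cos\theta=0$. Otherwise, let $u$ be a unit vector with $\|Bu\|=\tau_1(B)$, and put $v=Zu/\sqrt\nu$. Then $v$ is a unit vector of $\Image Z$, and
\[
\cos\theta\le\|\Pi v\|\le\|\hat Av\|\le\nu\,\tau_1(B)+\sqrt{2/\nu}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
The binary structure of a role matrix does constrain its small singular values, but essentially only through the fact that a nonzero integer determinant has modulus at least one. We showed that the resulting bounds are asymptotically attained by connected simple graphs: in the exponent of $q$ at every index, and with the optimal constant and a prescribed profile when $j=o(q/\log^2q)$. Passing from $B$ to $[B~B^T]$ therefore gives no protection in the worst case. The dependence on the conditioning of the role matrix in the analyses of \cite{MGHV,BNV} cannot be replaced by a bound polynomial in $q$.

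These are worst-case statements for large $q$, and they do not contradict the good behavior observed on small role graphs. We have not determined the second-order term when $j$ is proportional to $q$, nor the true size of the factor $e^{O(q^{0.53})}$ for graphs. The proof of Lemma~\ref{le:seed} is probabilistic, and an explicit replacement would also be of interest.

\section*{Appendix A}
We prove Lemma~\ref{le:seed} by perturbing a matrix of Paley type in a few random entries. The control of all primes at once, through the divisors of a nonzero minor and Odlyzko's subspace estimate, is adapted from Nguyen and Paquette \cite{NP}.

Let $\chi$ be the Legendre symbol modulo $m$, and put $H_{il}=\chi(i+l)$ for $1\le i,l\le m$. The matrix $H$ is symmetric, $HJ=0$ and $H^2=mI-J$. Hence $F=(H+J)/2$ has singular values $m/2$ (once) and $\sqrt m/2$, and
\[
F^{-1}=2H/m+2J/m^2 .
\]
The entries of $F$ are $0$ or $1$, except for one entry $1/2$ in each row.

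\medskip\noindent\emph{The random construction.} Put $\epsilon=1/(40\sqrt m)$ and $s_0=s-1=\lceil3\epsilon^{-1}\log m\rceil$. For $i<l$, let $\xi_{il}$ be the bit $\lfloor F_{il}\rfloor$, flipped independently with probability $\epsilon$. Let $\xi^{(i)}=(\xi_{1,i+1},\dots,\xi_{i,i+1})^T$, and let $\bar\xi^{(i)}$ be the same vector with its last bit flipped. Starting from $K_1=[0]$, define
\[
K_{i+1}=\begin{bmatrix}K_i&x\\x^T&0\end{bmatrix},\qquad 1\le i<m .
\]
For even $i$ we take $x=\xi^{(i)}$. For odd $i$ we take the one of $\xi^{(i)},\bar\xi^{(i)}$ that makes $\det K_{i+1}$ odd.

This choice is possible. By induction $K_{i-1}$ is invertible modulo $2$, where $K_0$ is the empty matrix. It is alternating modulo $2$, and so is its inverse. Its Schur complement in $K_{i+1}$ modulo $2$ therefore has zero diagonal, and the off-diagonal entry changes when the last bit of $x$ is flipped.

\medskip\noindent\emph{The coranks.} Call a prime $p$ critical at step $i$ if $K_i$ has corank at least $s_0$ modulo $p$. Since $s_0\ge2$, such a prime divides both $\det K_i$ and $\det K_{i-1}$. One of these determinants is odd, hence nonzero, and it is at most $m^m$ in modulus. So there are at most $m\log_2m$ critical primes at each step.

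Condition on $K_i$, which is independent of $\xi^{(i)}$. For a critical $p$, the column space of $K_i$ modulo $p$ has codimension at least $s_0$. On that space, some $s_0$ coordinates are functions of the others. Each of $\xi^{(i)}$ and $\bar\xi^{(i)}$ thus belongs to it with probability at most $(1-\epsilon)^{s_0}\le m^{-3}$. With probability at least $1-2m^{-1}\log_2m$, this happens at no step and for no critical prime.

The corank modulo $p$ grows by at most one in each step, and it does not grow when $x$ lies outside the column space. On the event just described, it therefore never exceeds $s_0$, for any prime $p$.

Put $M_0=K_m+\mathbf e_m\mathbf e_m^T$. Its corank modulo every prime is at most $s_0+1=s$. As $m$ is odd, $\det K_m$ is even, and so $\det M_0=\det K_m+\det K_{m-1}$ is odd.

\medskip\noindent\emph{The determinant and the inverse.} The number of random flips in a given row is binomial with mean at most $\sqrt m/40$. It exceeds $\sqrt m/5$ with probability at most $(e/8)^{\sqrt m/5}$. For large $m$, we can thus fix an outcome in which the corank bound holds and no row has more than $\sqrt m/5$ flips.

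Apart from the flips, a row of $E=M_0-F$ can be nonzero only on the diagonal, next to the diagonal, and at the entry where $F$ equals $1/2$. So each row of the symmetric matrix $E$ has at most $\sqrt m/5+4\le\sqrt m/4$ nonzero entries, all of modulus at most $1$. Hence $\|E\|\le\sqrt m/4$ and $\tau_1(M_0)\ge\sqrt m/4\ge1$.

The entries of $F^{-1}$ are at most $4/m$ in modulus and $\|F^{-1}\|^2=4/m$. The matrix $W=F^{-1}E$ therefore satisfies
\[
\|W\|\le1/2,\qquad|\tr W|\le\sqrt m,\qquad\|W\|_F^2\le\sqrt m .
\]
Using $|\tr W^k|\le\|W\|_F^2\|W\|^{k-2}$ for $k\ge2$ in the series of the logarithm, we obtain
\[
\big|\log\det(I+W)\big|\le\sqrt m+\sqrt m\sum_{k\ge2}\frac{2^{2-k}}k\le2\sqrt m .
\]
Since $M_0=F(I+W)$ and $|\det F|\ge(\sqrt m/2)^m$, the lemma follows. \hfill$\Box$

\end{document}
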